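# The Reachable Dimension of Column-Sampled Stochastic Ensemble Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal, Khajenejad and Martínez control a linear system by steering sparse random samples of it and averaging the controls. Their synthesis covers one time step and assumes that the samples can be steered. We determine how much more becomes reachable over longer horizons, when the columns of the state matrix are sampled independently at every step. The system has $n$ states and $m$ inputs, and its sampling network has connectivity $\delta>0$.

For every input matrix in general position, the reachable dimension of a run equals, with high probability and up to a square-root error, a minimum cut defined by coalescing random walks. On balanced networks, its expectation is at most $(3+o(1))(mn^2/(2\pi\delta))^{1/3}$ as $\delta n/m\to\infty$, for every input matrix and horizon. Directed rings attain the constant $3$. For fixed $\delta$, controllability of a run has a sharp threshold in $m$, at the expected number of zero rows of one sample. Below the threshold no input matrix or horizon suffices. Above it, almost every input matrix suffices within a horizon independent of $n$.

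**Keywords:** Sample reachability, stochastic ensemble system, coalescing random walks, rank of random matrices.

## 1 Introduction

A matrix can be written as the mean of a random matrix with one nonzero entry per column. The authors of [1] use such samples to build a stochastic ensemble system. They show that if every run can be steered to its sampled target in one step, then averaging the controls steers the original system in the limit. They leave longer horizons for future work.

In one step, a system with $m$ inputs reaches at most $m$ directions. Over a long horizon, a controllable system reaches all $n$ directions. An extension of the method therefore depends on how much of this gain survives sampling.

**Literature Review.** Structural controllability expresses reachable dimensions and numbers of inputs through paths and matchings, for fixed networks [2, 3, 4] and temporal networks [5]. The last of these is closest to our problem. That theory treats the nonzero entries as free parameters. Here they are prescribed, possibly all equal, and the same input matrix acts at every step. The structural value is then only an upper bound.

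Controllability of a single dense random matrix is studied in [6], and combinatorial descriptions of the rank of sparse random matrices appear in [7]. Neither covers the dependent matrix products that arise here. The limits of sampling-based reachability in [8] concern a different problem, in which endpoints of trajectories are sampled.

Products of column samples encode coalescing random walks, which have an extensive theory [9, 10, 11, 12]. We use its standard cluster-size martingale. The particle densities needed in our two examples are classical, and we include short derivations. To our knowledge, the reachable dimension of these systems has not been determined before.

**Contributions.** For independent column samples of a network with connectivity $\delta>0$, we prove:

i) A minimum-cut formula for the reachable dimension, with an explicit error bound, for every input matrix in general position (Theorem 3.1).

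ii) An upper bound of order $(mn^2/\delta)^{1/3}$ on balanced networks, for all input matrices and horizons, with the best possible leading constant (Theorems 4.1 and 5.1).

iii) A threshold, sharp for fixed $\delta$, for the number of generic inputs that make a run controllable (Theorem 4.2).

For example, suppose all entries of the state matrix have equal magnitude. Longer horizons then reduce the number of inputs needed for controllability from $n$ to $(1+o(1))n/e$, and no further.

**Notations.** We write $[n]=\{1,\dots,n\}$ and denote the coordinate vectors by $e_x$. The column space of a matrix is denoted by $\operatorname{Im}$. Logarithms are natural, and $C$ denotes an absolute constant.

## 2 Problem Formulation

Consider the system
$$
\mathbf x(k+1)=A\mathbf x(k)+B\mathbf u(k), \tag{2.1}
$$
where $A\in\mathbb R^{n\times n}$ has no zero column, $B\in\mathbb R^{n\times m}$, $n\ge2$ and $1\le m\le n$. Put
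$$
\gamma_y=\sum_x|A_{xy}|,\qquad p(y,x)=\frac{|A_{xy}|}{\gamma_y},\qquad p(y,S)=\sum_{x\in S}p(y,x).
$$
We use the column version of the sampling scheme in [1, Section 4].

**Definition 2.1** *(Column sample).* Choose $F(y)$ with law $p(y,\cdot)$, independently for $y\in[n]$. The associated column sample $\widehat A$ is given by
$$
\widehat Ae_y=\gamma_y\operatorname{sgn}(A_{F(y),y})\,e_{F(y)}.
$$
It satisfies $\mathbb E\widehat A=A$. A *run* is the system (2.1) with $A$ replaced by a new independent column sample at each step. •

Let $A_1,A_2,\dots$ be independent column samples, with maps $F_1,F_2,\dots$. Put $\Phi_0=I$ and $\Phi_t=A_1\cdots A_t$. We number the samples backwards from the final time, so a run of length $K$ ends at
$$
\widehat{\mathbf x}(K)=\Phi_K\widehat{\mathbf x}(0)+\sum_{t=0}^{K-1}\Phi_tB\,\mathbf u(K-1-t).
$$
This numbering places all horizons on one probability space. The controls may depend on all the samples.

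**Definition 2.2** *(Reachable dimension).* Let
$$
\mathcal R_K=\operatorname{Im}[B,\Phi_1B,\dots,\Phi_{K-1}B],\qquad D_K=\dim\mathcal R_K.
$$
The run is *controllable* in $K$ steps if $D_K=n$. •

**Definition 2.3** *(Connectivity and balance).* The connectivity of the sampling network is
$$
\delta=\min_{\varnothing\ne S\subsetneq[n]}\ \sum_y p(y,S)\bigl(1-p(y,S)\bigr).
$$
The network is *balanced* if $\sum_yp(y,x)=1$ for every $x$. •

Some $x$ has $\sum_yp(y,x)\le1$, so $\delta\le1$. If the graph of $A$ is weakly connected, every node has a loop, and every nonzero $p(y,x)$ is at least $a$, then $\delta\ge a(1-a)$. If $p\equiv1/n$, then $\delta=1-1/n$. The network is balanced whenever all rows and columns of $A$ have the same $\ell_1$ norm.

**Assumption 2.1.** The connectivity $\delta$ is positive.

**Definition 2.4** *(Input matrices).* The matrix $B$ is in *general position* if any $m$ of its rows are linearly independent. It is *generic* if, for every nonzero $f\in\ker B^\top$, the numbers $|f_x|$ take more than $m$ distinct nonzero values. •

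For one input, general position means that $B$ has no zero entry. A generic matrix is in general position.

Lebesgue-almost every $B$ is generic. Indeed, if $B$ is not generic, there are $\ell\le m$ nonzero vectors $s_i\in\{0,\pm1\}^n$ with disjoint supports such that $B^\top[s_1,\dots,s_\ell]$ has rank below $\ell$. Each of these finitely many conditions defines a null set.

**Problem 2.1.** Determine $D_K$ from the sampling network, and find how many inputs a run needs in order to be controllable.

**Remark 2.1** *(Comparison with sample reachability).* In [1], a target $\mathbf x_f\neq0$ is sampled as $\widehat{\mathbf x}_f=\pm\|\mathbf x_f\|_1e_x$, with $x$ chosen in proportion to $|[\mathbf x_f]_x|$. If $\mathbf x_f$ has no zero entry, a run can steer the origin to all these samples exactly when $D_K=n$. Our results concern the existence of sample controls, which is required before any averaging can take place. •

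## 3 Reachable Dimension of a Sampled Run

Define
$$
S_t=F_1\circ\cdots\circ F_t([n]),\qquad N_t=|S_t|,
$$
with $S_0=[n]$. The sets $S_t$ decrease. For each $t$, the number $N_t$ counts the particles left after $t$ steps of coalescing random walks started from all nodes.

Every column of $\Phi_t$ is a nonzero multiple of a coordinate vector. Hence
$$
\operatorname{Im}\Phi_t=\operatorname{span}\{e_x:x\in S_t\}. \tag{3.1}
$$
Define the cut values
$$
M=\min_{t\ge0}(mt+N_t),\qquad M_K=\min\{mK,M\}.
$$

**Lemma 3.1** *(Cut bound).* For every $B$, every $K\ge1$ and every realization, $D_K\le M_K$.

*Proof.* Clearly $D_K\le mK$. The blocks $\Phi_jB$ with $j<t$ span at most $mt$ dimensions. The columns of all later blocks lie in $\operatorname{Im}\Phi_t$, which has dimension $N_t$. ∎

We will show that this bound is nearly attained. The proof uses two elementary inequalities.

First, let $I_1,\dots,I_s$ be zero-one variables revealed in order. Suppose $\mathbb P(I_i=1\mid\text{past})\ge\pi_i$, where $\pi_i$ is determined by the past. For $0<\theta<1$ we have $\mathbb E[\theta^{I_i}\mid\text{past}]\le e^{-(1-\theta)\pi_i}$. Therefore
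$$
\mathbb E\Bigl[\theta^{\sum_i I_i}\exp\Bigl((1-\theta)\sum_i\pi_i\Bigr)\Bigr]\le1. \tag{3.2}
$$

Second, fix $Z\in\mathbb R^{k\times n}$ with columns $v_x$. The vectors $\xi_y=Z\widehat Ae_y$ are independent. For a subspace $\mathcal L\subseteq\mathbb R^k$, put
$$
q_y(\mathcal L)=\mathbb P(\xi_y-\xi_y'\notin\mathcal L),
$$
where $\xi_y'$ is an independent copy of $\xi_y$. This is a deterministic function of $\mathcal L$, and it decreases as $\mathcal L$ grows.

Call $x$ and $x'$ equivalent if $v_x\equiv\pm v_{x'}$ modulo $\mathcal L$, and let $c(\mathcal L)$ be the number of classes. If two copies of $F(y)$ fall in different classes, then $\xi_y-\xi_y'\notin\mathcal L$. Consequently,
$$
\sum_yq_y(\mathcal L)\ge\sum_{\text{classes }S}\ \sum_yp(y,S)(1-p(y,S))\ge\delta\,(c(\mathcal L)-1). \tag{3.3}
$$

The next proof combines random sampling of a spanning family, in the spirit of Karger [13], with a subspace-avoidance argument of the type used by Odlyzko [14].

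**Lemma 3.2** *(Rank gained from one sample).* Let $B$ be in general position, and let $Z\in\mathbb R^{k\times n}$ be a fixed matrix of rank $k$. Then
$$
\mathbb P\bigl(\operatorname{rank}(Z\widehat AB)<m\bigr)\le e^{m-\delta k/10}.
$$

*Proof.* Write $b_y^\top$ for the rows of $B$, so that $Z\widehat AB=\sum_y\xi_yb_y^\top$. Generate each $\xi_y$ from two independent copies and an independent fair coin $\epsilon_y\in\{0,1\}$:
$$
\xi_y=\xi_y^0+\epsilon_yd_y,\qquad d_y=\xi_y^1-\xi_y^0.
$$
Put $\mathcal L_y=\operatorname{span}(d_1,\dots,d_y)$ and $r=\dim\mathcal L_n$.

The columns of $Z$ span $\mathbb R^k$, so $c(\mathcal L_n)\ge k-r$. By (3.3),
$$
\sum_yq_y(\mathcal L_{y-1})\ge\sum_yq_y(\mathcal L_n)\ge\delta(k-r-1).
$$
Apply (3.2) to the dimension increments of $\mathcal L_y$, with $\theta=9/10$. Since $0.9e^{-\delta/10}\ge e^{-1/4}$, we obtain
$$
\mathbb Ee^{-r/4}\le e^{-\delta(k-1)/10}. \tag{3.4}
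$$

Now condition on all the copies. Choose $J\subseteq[n]$ so that $(d_y)_{y\in J}$ is a basis of $\mathcal L_n$. Choose a linear map $H:\mathbb R^k\to\mathbb R^J$ with $Hd_y=e_y$ for $y\in J$. Condition also on the coins outside $J$. The rows of $HZ\widehat AB$ are then
$$
c_y+\epsilon_yb_y,\qquad y\in J,
$$
for fixed vectors $c_y$.

Reveal these rows in order. Call $y$ *eligible* if $b_y$ lies outside the span of the earlier rows. At an eligible index, at least one value of the coin increases the span.

If the final rank is below $m$, all these spans lie in one hyperplane of $\mathbb R^m$. That hyperplane contains at most $m-1$ rows of $B$, so at least $r-m+1$ indices are eligible. Apply (3.2) with $\theta=1/2$, taking $\pi_y=1/2$ at eligible indices and $\pi_y=0$ otherwise. The conditional probability of rank below $m$ is at most
$$
2^{m-1}e^{-(r-m+1)/4}\le e^{m-1}e^{-r/4}.
$$
Since $\operatorname{rank}(HZ\widehat AB)\le\operatorname{rank}(Z\widehat AB)$, the claim follows from (3.4). ∎

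Row $x$ of $\Phi_tB$ vanishes once $x$ leaves $S_t$. To attain the cut value, rows must therefore contribute to the rank roughly in the order in which they vanish. That order depends on future samples, so the proof below treats all orders at once.

**Theorem 3.1** *(Minimum-cut formula).* Let $B$ be in general position, put $\Lambda=\log(en/m)$, and let $\lambda\ge0$. With probability at least $1-e^{-\lambda}$, for all $K\ge1$,
$$
M_K-33\sqrt{\frac{m(M_K\Lambda+\lambda)}{\delta}}\ \le\ D_K\ \le\ M_K. \tag{3.5}
$$

*Proof.* The upper bound is Lemma 3.1.

*Step 1: a fixed order of rows.* A *schedule* of length $T\ge1$ is a sequence of disjoint $m$-element sets $G_1,\dots,G_T\subseteq[n]$. Fix a schedule. List its elements as $x_1,\dots,x_{mT}$, group by group and in increasing order within each group.

Let $r_j(i)$ be the rank of rows $x_1,\dots,x_i$ of $[B,\Phi_1B,\dots,\Phi_jB]$, with $r_j(0)=0$. We say that index $i$ is:

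- *dependent at time $j$* if $r_j(i)=r_j(i-1)$;
- *waiting at step $j$* if it is dependent at time $j-1$ and $x_i\in S_{j-1}$;
- *skipped at step $j$* if it is waiting and $r_j(i)-r_{j-1}(i)<m$.

An index dependent at one time is dependent at all earlier times. The indices waiting at step $j$ are determined by $A_1,\dots,A_{j-1}$. Let $k_j$ count the indices skipped at step $j$. We claim that, for $k\ge1$,
$$
\mathbb P(k_j\ge k\mid A_1,\dots,A_{j-1})\le e^{m-\delta k/10}. \tag{3.6}
$$

Let $V_i$ be the space of vectors $z$ supported on $\{x_1,\dots,x_i\}$ with $z^\top\Phi_tB=0$ for all $t<j$. Then $r_j(i)-r_{j-1}(i)$ is the rank of the map $z\mapsto z^\top\Phi_jB$ on $V_i$. In particular, it is nondecreasing in $i$.

We may assume that at least $k$ indices are waiting. Let $i_1<\dots<i_k$ be the first $k$. By dependence, for each $\ell$ we can choose $z_\ell\in V_{i_\ell}$, determined by the past, whose $x_{i_\ell}$ coordinate equals $1$.

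On the coordinates $x_{i_1},\dots,x_{i_k}$, these vectors form a triangular matrix with unit diagonal. All those coordinates belong to $S_{j-1}$. By (3.1), the matrix $Z$ with rows $z_\ell^\top\Phi_{j-1}$ has rank $k$.

If $k_j\ge k$, monotonicity shows that $i_k$ is skipped. Since every $z_\ell$ lies in $V_{i_k}$, this forces $\operatorname{rank}(ZA_jB)<m$. Lemma 3.2 proves (3.6).

*Step 2: all schedules.* By (3.6), the variable $\delta k_j/10-m$ is conditionally dominated by an exponential variable of mean one. Thus
$$
\mathbb E[e^{\delta k_j/20}\mid A_1,\dots,A_{j-1}]\le2e^{m/2}\le e^{2m}.
$$
Markov's inequality gives
$$
\mathbb P\Bigl(\sum_{j=1}^{2T}k_j>\frac{20}{\delta}(4mT+s)\Bigr)\le e^{-s}.
$$
There are at most $\binom nm^T\le e^{mT\Lambda}$ schedules of length $T$. Take $s=mT\Lambda+T+\lambda$ and sum over schedules and lengths. With probability at least $1-e^{-\lambda}$, every schedule satisfies
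$$
\sum_{j=1}^{2T}k_j\le\frac{120}{\delta}(mT\Lambda+\lambda). \tag{3.7}
$$

*Step 3: choosing a schedule.* Fix a realization for which (3.7) holds, and fix $K$. Put
$$
\tau=\lfloor M_K/m\rfloor\le K,\qquad Q=\frac{M_K\Lambda+\lambda}{\delta m}.
$$
Since $M_K\ge m$, we have $Q\ge1$. We show that every integer $w\ge1$ satisfies
$$
M_K-D_K\le2mw+\frac{120mQ}{w}. \tag{3.8}
$$

If $\tau<2w$, then $M_K<2mw$ and (3.8) holds. Otherwise put $T=\tau-w\ge w$. For $1\le a\le T$, the definition of $M$ gives
$$
N_{a+w-1}\ge M-m(a+w-1)\ge m(T-a+1).
$$
Choosing the groups in the order $a=T,T-1,\dots,1$, we obtain a schedule with $G_a\subseteq S_{a+w-1}$ for every $a$.

Suppose $x_i\in G_a$ and $i$ is dependent at time $\tau-1$. Then $i$ is waiting at each of the steps $1,\dots,a+w-1$. Throughout these steps, $r_j(i)\le i-1<ma$. At most $a-1$ of them can therefore increase $r_j(i)$ by $m$. Hence $i$ is skipped at least $w$ times.

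We have $\tau-1\le2T$ and $mT\le M_K$. By (3.7), at most $120mQ/w$ indices are dependent at time $\tau-1$. It follows that
$$
D_K\ge r_{\tau-1}(mT)\ge mT-\frac{120mQ}{w}.
$$
Since $M_K-mT<m(w+1)\le2mw$, this proves (3.8).

Finally, take $w=\lceil8\sqrt Q\rceil\le9\sqrt Q$. The right side of (3.8) is then at most $33m\sqrt Q$. ∎

The formula is asymptotically exact when $M_K$ is much larger than $m\Lambda/\delta$. It requires neither balance nor controllability of $(A,B)$. Some connectivity is necessary, since $A=I$ gives $M=n$ but $D_K\le m$.

## 4 On the Number of Inputs Needed by Sampled Runs

We first bound the dimension available with few inputs. We then locate the number of inputs at which a run becomes controllable.

### 4.1 Largest Reachable Dimension on Balanced Networks

**Lemma 4.1** *(Number of surviving particles).* On a balanced network, $\mathbb EN_t\le1+4n/\sqrt{\delta t}$ for all $t\ge1$. Moreover, uniformly over balanced networks,
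$$
\mathbb EN_t\le1+(1+o(1))\,n\sqrt{\frac{2}{\pi\delta t}}\qquad\text{as }\delta t\to\infty.
$$

*Proof.* Fix $x$. Put $\eta_0=\{x\}$, $\eta_{k+1}=F_{k+1}^{-1}(\eta_k)$ and $X_k=|\eta_k|$. Then $x\in S_k$ exactly when $X_k>0$.

Given the past, $X_{k+1}$ is a sum of independent Bernoulli variables with means $p(y,\eta_k)$. By balance, $X_k$ is a martingale. It is absorbed at $0$ and $n$, and elsewhere its conditional variance is at least $\delta$.

At most one starting node can have $X_k=n$. It therefore suffices to bound the nonincreasing sequence $\alpha_k=\mathbb P(0<X_k<n)$.

*A first bound.* Here we allow any initial set. For $|z|\le1$ we have $e^{-z}\ge1-z+z^2/3$. Apply this to each centered Bernoulli variable. For $0<\beta\le1$, on $\{0<X_k<n\}$ we get
$$
\mathbb E[e^{-\beta X_{k+1}}\mid\text{past}]\ge e^{-\beta X_k}(1+\beta^2\delta/3).
$$
Thus $1-e^{-\beta X_k}$ is a nonnegative supermartingale whose initial value is at most $\beta X_0$. Put $\nu_k=\mathbb E[e^{-\beta X_k};\,0<X_k<n]$. Then
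$$
\sum_k\nu_k\le\frac{3X_0}{\beta\delta},\qquad \alpha_k\le\beta X_0+\nu_k.
$$
Average over $k<t$ and take $\beta=(\delta t)^{-1/2}$. This yields
$$
\alpha_t\le\frac{4X_0}{\sqrt{\delta t}}, \tag{4.1}
$$
which also holds trivially when $\delta t<1$.

*The leading constant.* Let $U(\sigma,z)=\operatorname{erf}(z/\sqrt{2\sigma})$. This function is increasing and concave in $z\ge0$, vanishes at $z=0$, and satisfies
$$
U_\sigma=\tfrac12U_{zz},\qquad |U_{zzz}|\le C\sigma^{-3/2},\qquad |U_{\sigma\sigma}|\le C\sigma^{-2}.
$$

Condition on a past with $0<X_k<n$. Let $\Delta=X_{k+1}-X_k$ have variance $v\ge\delta$, and put $\omega=\sqrt{\delta/v}\le1$. Concavity and Jensen's inequality give
$$
\mathbb EU(\sigma,X_k+\Delta)\le\mathbb EU(\sigma,X_k+\omega\Delta).
$$
The variable $\omega\Delta$ has mean zero and variance $\delta$. Since $\mathbb E\Delta^4\le v+3v^2$, Cauchy–Schwarz gives
$$
\mathbb E|\omega\Delta|^3\le\delta\sqrt{\omega^2+3\delta}\le2\delta.
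$$
Taylor's formula now shows that, for $\sigma\ge1$,
$$
\mathbb E[U(\sigma,X_{k+1})\mid\text{past}]\le U(\sigma+\delta,X_k)+C\delta\sigma^{-3/2}. \tag{4.2}
$$

Return to $X_0=1$, and let $h=\delta t$ be large. Define
$$
t_1=t-\lceil h^{7/8}/\delta\rceil,\qquad \sigma_k=h^{3/4}+\delta(t_1-k),\qquad g_k=\mathbb E[U(\sigma_k,X_k);\,X_k<n].
$$
By (4.1), $\delta\sum_{k<t}\alpha_k=O(\sqrt h)$. Summing (4.2) therefore gives
$$
g_{t_1}\le U(\sigma_0,1)+O(h^{-5/8})\le(1+o(1))\sqrt{\frac{2}{\pi h}}.
$$
Apply (4.1) to the remaining $t-t_1$ steps. By concavity and monotonicity of $U$,
$$
\alpha_t\le\mathbb E\bigl[\min\{1,4h^{-7/16}X_{t_1}\};\,X_{t_1}<n\bigr]\le\frac{g_{t_1}}{U(h^{3/4},h^{7/16}/4)}.
$$
The denominator tends to $1$. Summing over $x$ completes the proof. ∎

**Theorem 4.1** *(Bound for all horizons).* Put
$$
\Gamma=\Bigl(\frac{mn^2}{2\pi\delta}\Bigr)^{1/3}.
$$
Uniformly over balanced networks, as $\delta n/m\to\infty$,
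$$
\mathbb E\Bigl[\sup_{B,K}D_K\Bigr]\le\mathbb EM\le(3+o(1))\,\Gamma.
$$

*Proof.* Take $t=\lceil\Gamma/m\rceil$. Then $\delta t\to\infty$ and $mt=(1+o(1))\Gamma$. Lemma 4.1 gives $\mathbb EN_t\le(2+o(1))\Gamma$. Now apply Lemma 3.1. ∎

The bound holds even if $B$ is chosen after the samples are seen. It also limits how closely a run can approach its sampled target.

**Corollary 4.1** *(Distance to a sampled target).* Let $\widehat{\mathbf x}_f$ be sampled as in Remark 2.1, independently of the run and its initial state. Under the hypotheses of Theorem 4.1, for every $B$ and $K$,
$$
\mathbb E\min_{\mathbf u}\frac{\|\widehat{\mathbf x}(K)-\widehat{\mathbf x}_f\|_2^2}{\|\widehat{\mathbf x}_f\|_2^2}\ge1-(3+o(1))\,\Gamma\,\frac{\|\mathbf x_f\|_\infty}{\|\mathbf x_f\|_1}.
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal R_K+\operatorname{span}\{\Phi_K\widehat{\mathbf x}(0)\}$. If the target is a multiple of $e_x$, the ratio is at least $1-\Pi_{xx}$. Each $x$ has probability at most $\|\mathbf x_f\|_\infty/\|\mathbf x_f\|_1$, and $\operatorname{tr}\Pi\le D_K+1$. ∎

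In particular, fix $\delta$, let $m=o(n)$, and let the entries of $\mathbf x_f$ have equal magnitude. The expected relative squared error of the best sample control is then at least $1-o(1)$, at every horizon.

### 4.2 Threshold for Controllability

We no longer assume balance. Let $\zeta=n-\operatorname{rank}\widehat A$ be the number of zero rows of a sample, and put
$$
m_*=\mathbb E\zeta=\sum_x\prod_y\bigl(1-p(y,x)\bigr).
$$
When balls are thrown independently into bins, possibly with different laws, the indicators of empty bins are negatively associated and satisfy the Chernoff bounds [15]. Thus, for $0<\varepsilon<1$,
$$
\mathbb P(\zeta\le(1-\varepsilon)m_*)\le e^{-\varepsilon^2m_*/2},\qquad
\mathbb P(\zeta\ge(1+\varepsilon)m_*)\le e^{-\varepsilon^2m_*/3}. \tag{4.3}
$$

We will also use
$$
m_*\ge\delta n/5. \tag{4.4}
$$
To see this, put $C_x=|F^{-1}(x)|$. Since $\sum_xC_x=n$, we have $2\zeta=\sum_x|C_x-1|$. Generate each $F(y)$ from two copies and a fair coin. With probability at least $1-e^{-2\delta}$, some $y$ has exactly one copy equal to $x$. Given this, its coin makes $C_x\ne1$ with probability at least $1/2$. Hence $m_*\ge n(1-e^{-2\delta})/4\ge\delta n/5$.

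Theorem 3.1 does not give exact controllability. For that we need a second rank estimate.

**Lemma 4.2** *(Removing unreachable directions).* Let $B$ be generic, and put $g=\lceil n/m\rceil$. If $Z\in\mathbb R^{k\times n}$ is fixed, has rank $k$ and satisfies $ZB=0$, then
$$
\mathbb P\bigl(\operatorname{rank}(Z\widehat AB)<k\bigr)\le g\,2^{k-1}e^{-\delta m/(4g)}.
$$

*Proof.* Use the notation of (3.3), and let $\mathcal L=\operatorname{Im}(Z\widehat AB)$. Suppose $\mathcal L\ne\mathbb R^k$, and choose a nonzero $\phi\perp\mathcal L$. The vector $f=Z^\top\phi$ is a nonzero element of $\ker B^\top$, and $|f_x|$ is constant on each equivalence class. Genericity gives $c(\mathcal L)\ge m+1$, so $\sum_yq_y(\mathcal L)\ge\delta m$.

Cover $[n]$ by $g$ fixed sets of size $m$. One of these sets $J$ then satisfies
$$
\sum_{y\in J}q_y(\mathcal L)\ge\delta m/g,\qquad\dim\mathcal L\le k-1. \tag{4.5}
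$$

Fix $J$, and condition on $\xi_y$ for $y\notin J$. The rows of $B$ indexed by $J$ form an invertible matrix $B_J$. The matrix $Z\widehat ABB_J^{-1}$ has column space $\mathcal L$. Its columns are the independent vectors $c_y+\xi_y$, $y\in J$, where the $c_y$ are fixed.

Reveal these columns in order. If the current span is $\mathcal L'$, the next column leaves it with probability at least $q_y(\mathcal L')/2$. Indeed, whenever the difference of two copies lies outside $\mathcal L'$, at least one of the copies does too.

Since $q_y(\mathcal L')\ge q_y(\mathcal L)$, inequality (3.2) with $\theta=1/2$ gives
$$
\mathbb E\Bigl[2^{-\dim\mathcal L}\exp\Bigl(\tfrac14\sum_{y\in J}q_y(\mathcal L)\Bigr)\Bigr]\le1.
$$
Thus (4.5) has probability at most $2^{k-1}e^{-\delta m/(4g)}$. Sum over the $g$ sets. ∎

**Theorem 4.2** *(Input threshold).* Let $0<\varepsilon<1$.

(i) If $m\le(1-\varepsilon)m_*$, then
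$$
\mathbb P(D_K=n\text{ for some }B\text{ and }K)\le\exp\Bigl(-\frac{\varepsilon^2m_*}{2}\Bigl\lfloor\frac{(1-\varepsilon)m_*}{m}\Bigr\rfloor\Bigr).
$$

(ii) Suppose $m\ge(1+\varepsilon)m_*$ and $B$ is generic. Put $K_0=\lceil240\delta^{-3}\rceil$. For every $K>K_0$,
$$
\mathbb P(D_K<n)\le K_0\Bigl(e^{-\varepsilon^2\delta n/15}+\frac6\delta\,e^{-\delta^3n/240}\Bigr).
$$

*Proof.* (i) Put $T=\lfloor(1-\varepsilon)m_*/m\rfloor$. By Lemma 3.1, controllability implies $\operatorname{rank}\Phi_T\ge n-mT$. Each of $A_1,\dots,A_T$ must then have at most $mT\le(1-\varepsilon)m_*$ zero rows. Apply (4.3) and independence.

(ii) Define
$$
\mathcal U_0=\ker B^\top,\qquad \mathcal U_j=(A_j^\top\mathcal U_{j-1})\cap\ker B^\top.
$$
Put $\beta=\delta^3n/240$. By (4.4), we have $g\le6/\delta$ and $\delta m/(4g)\ge2\beta$.

Condition on the samples before step $j$, and suppose $\mathcal U_{j-1}\ne\{0\}$. Apply Lemma 4.2 to a matrix whose rows are
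$$
k=\min\{\dim\mathcal U_{j-1},\lceil\beta\rceil\}
$$
independent vectors in $\mathcal U_{j-1}$. Except with probability at most $(6/\delta)e^{-\beta}$, the map $f\mapsto f^\top A_jB$ has rank at least $k$ on $\mathcal U_{j-1}$. In that case $\dim\mathcal U_j\le\dim\mathcal U_{j-1}-k$.

Now use $K_0\beta\ge n$, together with (4.3) and (4.4). Outside an event of the stated probability, $\mathcal U_{K_0}=\{0\}$ and each of $A_1,\dots,A_{K_0}$ has at most $m$ zero rows.

Assume both properties hold, and suppose some $z\ne0$ is orthogonal to $\mathcal R_{K_0+1}$. Put $f_j=\Phi_j^\top z$. Then $f_j=A_j^\top f_{j-1}$, and $f_j\in\mathcal U_j$ for $j\le K_0$. A nonzero vector in $\ker B^\top$ has more than $m$ nonzero entries, so it cannot be supported on the zero rows of $A_j$. By induction, every $f_j$ is nonzero. This contradicts $\mathcal U_{K_0}=\{0\}$. ∎

For fixed $\delta$ and $\varepsilon$, both bounds decay exponentially in $n$. When $m\le m_*/2$, part (i) and (4.4) bound the probability of controllability by $\exp(-c\delta^2n^2/m)$, for an absolute constant $c>0$.

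## 5 Examples and Analysis

We now evaluate the formula on two balanced networks. In both, the signs of the entries and the column norms $\gamma_y$ are arbitrary.

**Theorem 5.1** *(Rings and complete networks).* Let $n/m\to\infty$, and let $B$ be in general position.

(i) Fix $a\in(0,1)$. Suppose $p(y,y)=1-a$ and $p(y,y+1)=a$, with indices modulo $n$. Then $\delta=2a(1-a)$, and
$$
\frac1\Gamma\sup_K\bigl|D_K-\min\{mK,3\Gamma\}\bigr|\to0\quad\text{in probability}.
$$

(ii) Suppose $p\equiv1/n$. Then
$$
\frac1{\sqrt{mn}}\sup_K\bigl|D_K-\min\{mK,2\sqrt{2mn}\}\bigr|\to0\quad\text{in probability}.
$$

*Proof.* We first recall a negative-correlation property of coalescing walks, which goes back to Arratia [16]. We derive it from Reimer's inequality [17]. On a finite product probability space, the probability that two events are certified by disjoint sets of coordinates is at most the product of their probabilities.

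The event $x\in S_t$ is certified by the variables $F_j(y)$ along one path ending at $x$. Paths with different endpoints use disjoint variables. The indicators of these events are therefore pairwise negatively correlated, and
$$
\operatorname{Var}N_t\le\mathbb EN_t. \tag{5.1}
$$

(i) Each boundary edge of a subset of the ring contributes $a(1-a)$ to the sum defining $\delta$. Hence $\delta=2a(1-a)$.

The set $\eta_k$ from Lemma 4.1 is an arc. Until absorption, its size moves up or down by one, each with probability $\delta/2$, and otherwise stays fixed. Let $W_t$ be the unrestricted walk with these increments, started at zero. The reflection principle and the local central limit theorem give
$$
\mathbb P(X_t>0)\ge\mathbb P(W_t\in\{0,1\})=(1+o(1))\sqrt{\frac2{\pi\delta t}}.
$$
Together with Lemma 4.1 and (5.1), this shows that for each fixed $s>0$,
$$
N_{\lceil s\Gamma/m\rceil}/\Gamma\to2/\sqrt s\quad\text{in probability}.
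$$

Taking $s=1$ gives $M/\Gamma\le3+o(1)$ in probability. For the reverse inequality, times with $mt\ge4\Gamma$ can be ignored. Cover $[0,4]$ by a finite grid of mesh $\varepsilon$. Since $N_t$ decreases, convergence at the positive grid points gives, in probability,
$$
M/\Gamma\ge\min_{s>0}(s+2/\sqrt s)-\varepsilon-o(1)=3-\varepsilon-o(1).
$$
Thus $M/\Gamma\to3$. Apply Theorem 3.1 with $\lambda=\Gamma$. Its error is $o(\Gamma)$, because $m\Lambda/\Gamma\to0$.

(ii) Put $\mu_t=\mathbb EN_t$ and $\psi(z)=n(1-(1-1/n)^z)$. Conditioning on all maps except $F_1$ gives $\mu_{t+1}=\mathbb E\psi(N_t)$.

On $[0,n]$ we have $|\psi''|=O(1/n)$ and $\psi(z)\ge(1-1/e)z$. By (5.1) and Taylor's formula,
$$
\mu_{t+1}=\mu_t-\frac{\mu_t^2}{2n}+O\Bigl(\frac{\mu_t^3}{n^2}+\frac{\mu_t}{n}\Bigr).
$$
Consequently,
$$
\frac n{\mu_{t+1}}-\frac n{\mu_t}=\frac12+O\Bigl(\frac{\mu_t}n+\frac1{\mu_t}\Bigr).
$$
These increments are bounded, so $1/\mu_t=O((t+1)/n)$. Lemma 4.1 gives $\mu_t/n=O(1/n+1/\sqrt t)$ for $t\ge1$. Summing the increments shows that $\mu_t\sim2n/t$ when $t\to\infty$ and $t=o(n)$.

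The grid argument, now at times $\lceil s\sqrt{n/m}\rceil$, yields
$$
M/\sqrt{mn}\to\min_{s>0}(s+2/s)=2\sqrt2\quad\text{in probability}.
$$
Apply Theorem 3.1 with $\lambda=\sqrt{mn}$. ∎

Part (i) shows that the constant in Theorem 4.1 is best possible for each fixed $\delta\in(0,1/2]$. The thresholds in Theorem 4.2 are $m_*=a(1-a)n$ for the ring and $m_*=n(1-1/n)^n\sim n/e$ for the complete network.

**Remark 5.1** *(Comparison with the original system).* Let $P$ be the cyclic shift, and take $A=(I+P)/2$ with one input. The eigenvalues of $A$ are distinct, so almost every $B$ makes (2.1) controllable. If $B$ is the all-ones vector, the reachable subspace of (2.1) has dimension one. In both cases, a run with $K\ge n$ satisfies
$$
D_K=(3\pi^{-1/3}+o(1))\,n^{2/3}\quad\text{in probability}.
$$
To leading order, the sampled dimension does not distinguish these two systems. •

**Remark 5.2** *(Need for general position).* On the complete network, let the columns of $B$ be coordinate vectors. Then $\mathcal R_K$ is a coordinate subspace, and Jensen's inequality gives $\mathbb ED_{K+1}\le m+\psi(\mathbb ED_K)$. Hence $\mathbb ED_K$ never exceeds the positive root of $z-\psi(z)=m$. For $m=o(n)$, that root is $(1+o(1))\sqrt{2mn}$, half the value in Theorem 5.1(ii). The hypothesis on $B$ in Theorem 3.1 therefore cannot simply be dropped. •

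## 6 Conclusion

Under independent column sampling with positive connectivity, coalescence determines the reachable dimension for inputs in general position, up to the error in (3.5). On balanced networks of fixed connectivity, this dimension is $O(m^{1/3}n^{2/3})$ in expectation at every horizon, and rings are asymptotically extremal. On any network of fixed positive connectivity, controllable runs require a number of inputs proportional to $n$, with sharp threshold $m_*$. These limits apply to any multi-step extension of [1] that steers each independently column-sampled run to its own sampled target.

Two questions remain open. We do not know the true order of $M_K-D_K$. We also have no asymptotic formula for $D_K$ when $m$ is a fixed fraction of $n$ below the threshold.
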